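# A Local Construction of the Colors Drawn in a Measure-Valued Pólya Urn Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fortini, Petrone and Sariev showed that a measure-valued Pólya urn process $(\mu_n)_{n\ge0}$ on a Polish space is generated by a sequence of draws $(X_n)_{n\ge1}$ whose predictive distributions are the normalized urn compositions, provided that the probability space allows for extra randomization. We give a short proof of this theorem under the same assumptions. Each color $X_n$ is sampled separately from its posterior distribution given $\mu_{n-1}$ and $\mu_n$, and one application of the Markov property shows that the colors have the required joint law. The proof needs neither an induction nor an auxiliary urn process. It also gives the form of the theorem in which the reinforcements are driven by independent uniform variables.

**Keywords:** predictive distributions; urn schemes; random measures; Markov chains; conditional quantiles

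**MSC:** 60G57; 60G25; 60J05

## 1. Introduction

Consider an urn whose contents are described by a finite measure $\mu$ on a Polish space $\mathbb X$ of colors. A color $x$ is drawn with distribution $\mu'=\mu/\mu(\mathbb X)$, and a random measure with law $\mathcal R_x$ is added to the urn. Averaging over $x$ gives a transition kernel on the space of compositions. A Markov chain $(\mu_n)_{n\ge0}$ with this kernel is a measure-valued Pólya urn process (MVPP), see [1,2]. The basic example is the urn of Blackwell and MacQueen [3], where the added measure is $\delta_x$.

The colors do not appear in the resulting chain, and in general they are not determined by it. In predictive inference, however, they are the observations. Fortini, Petrone and Sariev ([4], Theorem 1) proved that they can always be restored: any given MVPP is almost surely (a.s.) the sequence of compositions of an urn sampling scheme. This result is used, for example, in [5] to pass from MVPPs to their observation sequences.

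The proof in [4] constructs the colors recursively. Each step applies the transfer theorem to the whole history built so far. Five properties are carried through the induction, two of which are conditional independence relations that keep the earlier choices compatible with the future of the chain. A stepwise transfer also appears in Janson's coupling of random and deterministic replacements ([2], Theorem 1.3). A shorter route is suggested by the standard representation of Markov chains as random recursions ([6], Proposition 8.6): one builds a second urn process together with its draws, proves that its compositions have the law of $(\mu_n)_{n\ge0}$, and transfers the draws on the space of paths.

In this note, we observe that the choices made at different times need no coordination, so it is enough to treat a single transition. If $\mathbb X$ is finite and the laws $\mathcal R_x$ are discrete, the construction is Bayes' rule. On seeing the urn move from $\mu$ to $\mu+r$, we declare that the drawn color was $x$ with probability

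$$
\frac{\mu(\{x\})\,\mathcal R_x(\{r\})}{\sum_{y\in\mathbb X}\mu(\{y\})\,\mathcal R_y(\{r\})}. \tag{1}
$$

The color $X_n$ chosen in this way has the correct law given $\mu_{n-1}$. Since it depends only on $\mu_{n-1}$, $\mu_n$ and fresh noise, the Markov property shows that it has the same law given the entire past. In general, (1) is replaced by a conditional quantile function. Recovering the noise behind a process from conditional distribution functions is a classical idea [7,8], and the sampling lemma we use is classical as well. Our contribution is the reduction of the theorem to one transition.

Section 2 contains the sampling lemma, the theorem and their proofs. Section 3 applies the construction to two other models from [4], and Section 4 compares it with the earlier arguments.

## 2. Definitions and the Representation Theorem

Throughout, $\mathbb X$ is a Polish space with its Borel $\sigma$-field. We write $\mathbb M_F(\mathbb X)$ for the set of finite measures on $\mathbb X$, with the $\sigma$-field generated by the maps $\mu\mapsto\mu(A)$, and $\mathbb M_F^*(\mathbb X)$ for the non-null ones. Lebesgue measure on $[0,1]$ is denoted by $\lambda$, and a *uniform* variable is one with law $\lambda$. A *random finite kernel* on $\mathbb X$ is a measurable map $(\omega,x)\mapsto R_x(\omega)\in\mathbb M_F(\mathbb X)$.

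A measurable space is *Borel* if it is isomorphic to a Borel subset of $[0,1]$. Such a space has a measurable diagonal. Beyond basic measure theory, the only fact we quote is that Polish spaces and $\mathbb M_F(\mathbb X)$ are Borel ([2], Lemmas 2.1 and 2.3).

As in [4], the probability space is assumed to allow for randomization. All we require is a sequence $(Z_n)_{n\ge1}$ of independent uniform variables that is independent of the given process.

### 2.1. Sampling by Quantiles

The two parts of the next lemma are the usual randomization and transfer statements ([6], Lemma 3.22 and Theorem 6.10). One formula proves both.

**Lemma 1.** *Let $\mathbb S$ be a measurable space, $\mathbb Y$ a Borel space, and $Z$ a uniform variable.*

*(a) If $K$ is a probability kernel from $\mathbb S$ to $\mathbb Y$, there is a measurable $g:\mathbb S\times[0,1]\to\mathbb Y$ such that $g(s,Z)\sim K_s$ for every $s$.*

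*(b) If $S$ is a random element of $\mathbb S$ with law $\pi$, independent of $Z$, and $\Gamma$ is a probability measure on $\mathbb S\times\mathbb Y$ with first marginal $\pi$, there is a measurable $g:\mathbb S\times[0,1]\to\mathbb Y$ such that $(S,g(S,Z))\sim\Gamma$.*

**Proof.** Regard $\mathbb Y$ as a Borel subset of $[0,1]$, and let $q$ range over the rationals in $[0,1]$. In case (a), put $F_q(s)=K_s([0,q])$. In case (b), let $F_q:\mathbb S\to[0,1]$ be a density of $\Gamma(\cdot\times[0,q])$ with respect to $\pi$. Define

$$
g(s,z)=\inf\{q: z<F_q(s)\},\qquad \inf\emptyset=1 .
$$

For $0<t\le1$, we have $g(s,z)<t$ if and only if $z<\sup_{q<t}F_q(s)$. Hence $g$ is measurable and

$$
\mathbb P(g(s,Z)<t)=\sup_{q<t}F_q(s).
$$

In case (a), the right-hand side is $K_s([0,t))$. In case (b), $F_q(s)$ is non-decreasing in $q$ for $\pi$-almost every $s$, so monotone convergence gives $\mathbb P(S\in A,\ g(S,Z)<t)=\Gamma(A\times[0,t))$ for every measurable $A$. These identities determine the laws. Replacing the values of $g$ outside $\mathbb Y$ by a fixed point of $\mathbb Y$ leaves the laws unchanged. $\square$

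### 2.2. Measure-Valued Pólya Urn Processes

Fix $\mu_0\in\mathbb M_F^*(\mathbb X)$ and a probability kernel $\mathcal R$ from $\mathbb X$ to $\mathbb M_F(\mathbb X)$. Since addition of measures is measurable, the formula

$$
\hat R_\mu(B)=\int_{\mathbb X}\mathcal R_x(\{r:\mu+r\in B\})\,\mu'(dx) \tag{2}
$$

defines a probability kernel on $\mathbb M_F^*(\mathbb X)$.

**Definition 1** ([2,4])**.** *An MVPP with parameters $(\mu_0,\mathcal R)$ is a Markov chain $(\mu_n)_{n\ge0}$ with initial state $\mu_0$ and transition kernel $\hat R$.*

By Lemma 1(a), there is a measurable $f:\mathbb X\times[0,1]\to\mathbb M_F(\mathbb X)$ such that, for uniform $U$,

$$
f(x,U)\sim\mathcal R_x,\qquad x\in\mathbb X. \tag{3}
$$

The following is Theorem 1 in [4]. Its last assertion is not part of the statement there, but is obtained in the proof and used later in that paper, so we include it.

**Theorem 1.** *A sequence $(\mu_n)_{n\ge0}$ of random finite measures starting at $\mu_0$ is an MVPP with parameters $(\mu_0,\mathcal R)$ if and only if there are $\mathbb X$-valued random variables $X_n$ and random finite kernels $R^{(n)}$ on $\mathbb X$ such that, a.s. for every $n\ge1$,*

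$$
\mu_n=\mu_{n-1}+R^{(n)}_{X_n}, \tag{4}
$$

$$
\mathbb P(X_n\in\cdot\mid\mathcal F_{n-1})=\mu_{n-1}'(\cdot), \tag{5}
$$

$$
\mathbb P\big(R^{(n)}_{X_n}\in\cdot\mid\mathcal F_{n-1},X_n\big)=\mathcal R_{X_n}(\cdot), \tag{6}
$$

*where $\mathcal F_n=\sigma(X_1,\mu_1,\dots,X_n,\mu_n)$ and $\mathcal F_0$ is trivial.*

*In that case, for any measurable $f$ satisfying (3), the representation can be chosen with $R^{(n)}_x=f(x,U_n)$, where $U_n$ is uniform and independent of $(X_1,U_1,\mu_1,\dots,X_{n-1},U_{n-1},\mu_{n-1},X_n)$.*

**Proof.** Assume (4)–(6). Conditioning first on $\mathcal F_{n-1}$ and $X_n$, we get

$$
\mathbb P(\mu_n\in B\mid\mathcal F_{n-1})
=\mathbb E\big[\mathcal R_{X_n}(\{r:\mu_{n-1}+r\in B\})\mid\mathcal F_{n-1}\big]
=\hat R_{\mu_{n-1}}(B),
$$

so $(\mu_n)_{n\ge0}$ is an MVPP.

Now let $(\mu_n)_{n\ge0}$ be an MVPP. We treat each $n\ge1$ separately. On any probability space, let $(M,X,U)$ have law $\mathbb P(\mu_{n-1}\in d\mu)\,\mu'(dx)\,\lambda(du)$. By (2) and (3), the pairs $(\mu_{n-1},\mu_n)$ and $(M,M+f(X,U))$ have the same law. Lemma 1(b), with $S=(\mu_{n-1},\mu_n)$ and $\mathbb Y=\mathbb X\times[0,1]$, therefore gives a measurable $g_n$ such that

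$$
(X_n,U_n):=g_n(\mu_{n-1},\mu_n,Z_n) \tag{7}
$$

satisfies $(\mu_{n-1},\mu_n,X_n,U_n)\stackrel d=(M,M+f(X,U),X,U)$. In particular,

$$
\mu_n=\mu_{n-1}+f(X_n,U_n)\ \text{ a.s.}
\qquad\text{and}\qquad
\mathbb P\big((X_n,U_n)\in\cdot\mid\mu_{n-1}\big)=\mu_{n-1}'\times\lambda. \tag{8}
$$

Put $\mathcal G_n=\sigma(\mu_1,Z_1,\dots,\mu_n,Z_n)$, with $\mathcal G_0$ trivial. By the Markov property and the independence of the $Z_k$ from each other and from the chain, the law of $(\mu_n,Z_n)$ given $\mathcal G_{n-1}$ is $\hat R_{\mu_{n-1}}\times\lambda$. Thus, by (7), for every measurable $C\subseteq\mathbb X\times[0,1]$,

$$
\mathbb P\big((X_n,U_n)\in C\mid\mathcal G_{n-1}\big)
=\iint \mathbb 1_C\big(g_n(\mu_{n-1},\nu,z)\big)\,\hat R_{\mu_{n-1}}(d\nu)\,\lambda(dz).
$$

The right-hand side is a function of $\mu_{n-1}$ alone, so the tower property identifies it with the conditional probability in (8):

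$$
\mathbb P\big((X_n,U_n)\in\cdot\mid\mathcal G_{n-1}\big)=\mu_{n-1}'\times\lambda. \tag{9}
$$

In other words, $X_n$ has law $\mu'_{n-1}$ given $\mathcal G_{n-1}$, and $U_n$ is uniform and independent of $\mathcal G_{n-1}\vee\sigma(X_n)$. By (7), all the triples $(X_k,U_k,\mu_k)$ with $k<n$ are $\mathcal G_{n-1}$-measurable. This proves (5) and the assertion about $U_n$. With $R^{(n)}_x=f(x,U_n)$, Equation (6) then follows from (3), and (4) is the first part of (8). $\square$

**Remark 1.** In [4], the reinforcement is written $R_{X_n}$, without a time index, and is defined in the proof as $f(X_n,U_n)$. The superscript in $R^{(n)}$ only makes this meaning explicit. One realization of the kernel cannot serve at all times: if $\mathbb X=\{x\}$, the second reinforcement would then equal $\mu_1-\mu_0$, which contradicts (6) unless $\mathcal R_x$ is degenerate.

## 3. Randomly Reinforced and Generalized Processes

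Suppose first that only the drawn color is reinforced. This is the randomly reinforced Pólya process of [4], and we recover the representation in Proposition 1 of that paper.

**Corollary 1.** *Let $\eta$ be a probability kernel from $\mathbb X$ to $\mathbb R_+$, and let $\mathcal R_x$ be the image of $\eta_x$ under $w\mapsto w\delta_x$. For any MVPP with parameters $(\mu_0,\mathcal R)$, there is a sequence $((X_n,W_n))_{n\ge1}$ such that $\mu_n=\mu_{n-1}+W_n\delta_{X_n}$ a.s. and the law of $(X_n,W_n)$ given $((X_k,W_k))_{k<n}$ is $\mu'_{n-1}(dx)\,\eta_x(dw)$.*

**Proof.** By Lemma 1(a), choose a measurable $h$ with $h(x,U)\sim\eta_x$ for uniform $U$. Apply (8) and (9) with $f(x,u)=h(x,u)\delta_x$, and put $W_n=h(X_n,U_n)$. $\square$

The generalized MVPPs of [4], Section 4, let the law of the reinforcement depend on a random parameter $V$ with values in a Polish space $\mathbb V$. Here $\mathcal R$ is a probability kernel from $\mathbb V\times\mathbb X$ to $\mathbb M_F(\mathbb X)$. Given $(V,\mu_1,\dots,\mu_{n-1})$, the law of $\mu_n$ is (2) with $\mu=\mu_{n-1}$ and with $\mathcal R_{V,x}$ in place of $\mathcal R_x$.

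**Corollary 2.** *For any generalized MVPP, there are a measurable $f$, with $f(v,x,U)\sim\mathcal R_{v,x}$ for uniform $U$, and a sequence $((X_n,U_n))_{n\ge1}$ such that $\mu_n=\mu_{n-1}+f(V,X_n,U_n)$ a.s. and*

$$
\mathbb P\big((X_n,U_n)\in\cdot\mid V,\ (X_k,U_k,\mu_k)_{k<n}\big)=\mu'_{n-1}\times\lambda .
$$

**Proof.** Lemma 1(a) gives $f$. Take $(Z_n)_{n\ge1}$ independent of $(V,(\mu_n)_{n\ge0})$, and add $V$ to each $\mathcal G_n$. The proof of (8) and (9) then applies with $(V,\mu_{n-1})$ as the current state and $S=(V,\mu_{n-1},\mu_n)$. $\square$

## 4. Discussion

All the arguments mentioned in Section 1 rest on some form of Lemma 1. They differ in what has to be built around it.

The recursive proof in [4] has to verify at every step that the variables already constructed carry no extra information on the future of the chain. These are its induction hypotheses (iv) and (v), and it uses the chain rule for conditional independence to maintain them. With (7), there is nothing to maintain, because the variables constructed up to time $n$ are functions of $\mu_0,\dots,\mu_n$ and independent noise.

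The path-space argument modeled on [6] avoids those hypotheses. In exchange, it needs the construction of an infinite auxiliary urn process, the identification of the law of its compositions through the uniqueness theorem for Markov chains, and a transfer between sequence spaces. The present proof uses one auxiliary draw and the tower property in their place, and its two implications are proved independently of each other.

Formula (7) also describes how the colors relate to the compositions. Given the whole path $(\mu_n)_{n\ge0}$, the constructed colors are independent, and the conditional law of $X_n$ depends only on $(\mu_{n-1},\mu_n)$. They can therefore be imputed in any order, or online as the compositions are observed.

## References

1. Mailler, C.; Marckert, J.-F. Measure-valued Pólya urn processes. *Electron. J. Probab.* **2017**, *22*, no. 26, 1–33.
2. Janson, S. Random replacements in Pólya urns with infinitely many colours. *Electron. Commun. Probab.* **2019**, *24*. Numbering as in arXiv:1711.09830.
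3. Blackwell, D.; MacQueen, J.B. Ferguson distributions via Pólya urn schemes. *Ann. Stat.* **1973**, *1*, 353–355.
4. Fortini, S.; Petrone, S.; Sariev, H. Predictive constructions based on measure-valued Pólya urn processes. *Mathematics* **2021**, *9*, 2845.
5. Sariev, H.; Savov, M. Characterization of exchangeable measure-valued Pólya urn sequences. *arXiv* **2023**, arXiv:2305.10083.
6. Kallenberg, O. *Foundations of Modern Probability*, 2nd ed.; Springer: New York, NY, USA, 2002.
7. Rosenblatt, M. Remarks on a multivariate transformation. *Ann. Math. Stat.* **1952**, *23*, 470–472.
8. Brockwell, A.E. Universal residuals: A multivariate transformation. *Stat. Probab. Lett.* **2007**, *77*, 1473–1478.
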